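# The High-Resolution Zero-Delay Gap of State-Augmented Gaussian Autoregressive Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay coding of a $p$-dimensional Gaussian autoregressive source of order $s$ with nonsingular innovations. The source is written in augmented state-space form, and the mean-squared error (MSE) is measured on the whole augmented state. We bound the gap between the operational rate and the nonanticipative rate distortion function (NRDF) in the limit of small distortion. The gap is governed by $\lambda=p^2/(p+s)$, uniformly over stable and unstable sources. For $\lambda\ge1$ it equals $\frac12\log\lambda+O(1)$ nats per vector. For $\lambda\le1$ it lies between constant multiples of $\lambda^{1/3}\log^{1/3}(2/\lambda)$ and $\lambda^{1/3}\log(2/\lambda)$. Hence it vanishes exactly when $s/p^2\to\infty$, and for scalar sources it decays as $s^{-1/3+o(1)}$. The lower bounds hold for all causal codes, even with shared randomness. The upper bounds are attained by deterministic zero-delay codes whose prefix-free codebook may depend on earlier codewords.

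## I. Introduction

A coder that must answer every source sample immediately cannot wait to form long blocks. The standard benchmark for such coders is the NRDF of Gorbunov and Pinsker [2]. Causal codes [3] exceed it because their quantization errors are not Gaussian. Zero-delay codes may lose more, because every codeword must have integer length.

Derpich and Østergaard [4] bounded these losses for scalar stationary Gaussian sources. Stavrou, Østergaard and Charalambous [1] treated vector Gauss–Markov sources with $r$ active dimensions. They obtained a gap of at most $0.254r+1$ bits per vector, and reduced the first term by lattice quantization. Kostina and Hassibi [5] obtained a high-resolution gap that is logarithmic in the state dimension, and Cuvelier *et al.* [6] studied time-invariant prefix codes. Recently, Atay *et al.* [7] proved a gap of at most $\log_2(R+3.4)+2$ bits for general sources whose NRDF is $R$ bits. On the converse side, a loss of $0.254$ bit is unavoidable at high resolution for scalar stationary sources [8]. For memoryless quantization in dimension $p$, the high-resolution loss is at least $\frac12\log p-O(1)$ nats [9].

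Autoregressive (AR) sources of order $s$ are handled in [1, Remark 5, Examples 2 and 4] by stacking $s$ consecutive samples into one state. It is then argued in [1, Remark 7] that the gap disappears for scalar sources of infinite order. The limit behind that remark is normalized by the state dimension, so it does not control the loss per source sample. None of the upper bounds above falls below one bit per step. The converses do not apply either, since the decoder of the augmented state reproduces each sample $s$ times and can keep refining it. Such refinement is free in the limit of long spatial blocks [10], and it has been studied for sliding windows in that limit [11].

In this paper we ask whether the unnormalized gap vanishes with the order, and how fast. For nonsingular innovations, and with the distortion tending to zero for fixed $p$ and $s$, we obtain the following results.

1. A lower bound on the gap of every causal code (Theorem 1).
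2. A deterministic zero-delay code, with history-dependent prefix-free codebooks, that meets this bound within an additive constant when $\lambda\ge1$ and within a factor $O(\log^{2/3}(2/\lambda))$ when $\lambda\le1$ (Theorem 2).
3. A threshold: the gap tends to zero if and only if $s/p^2\to\infty$ (Corollary 1).

The exponent $1/3$ has a simple informal explanation. Suppose that the newest sample is described with $K$ times the average error. This uses up distortion worth about $pK/s$ nats. It also creates cell boundaries that no later refinement can remove, and these cost about $\sqrt{p/K}$ nats. The two losses balance at $(p^2/s)^{1/3}$.

The paper is organized as follows. §II states the problem and §III gives the lower bounds. §IV describes a Gaussian refinement scheme, which §V converts into a code. §VI contains examples and §VII concludes. The proofs are in the appendices.

**Notation.** Logarithms are natural unless a base is shown. We write $\mathbb H$, $h$ and $\mathbb D$ for entropy, differential entropy and relative entropy, and $|\cdot|$ for the Euclidean norm. The constants $c_1,c_2>0$ and those in $O(\cdot)$ are absolute, unless the argument of $O(\cdot)$ involves the horizon $n$. A *unit mixture* is a density of the form $\int\mathcal N(y,I)\,P(dy)$, where $P$ is any probability measure.

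## II. Problem Statement

The $\mathbb R^p$-valued source and its augmented state are
$$x_t=\sum_{j=1}^sA_jx_{t-j}+w_t\quad(t\ge1),\qquad \tilde x_t=(x_t,\dots,x_{t-s+1})\in\mathbb R^{ps}.\tag{1}$$
The innovations $w_t\sim\mathcal N(0,W)$, with $W\succ0$, are i.i.d. and independent of the Gaussian initial state $\tilde x_0$. The matrices $A_j$ are arbitrary. The reproductions $\tilde y_t\in\mathbb R^{ps}$ must satisfy
$$\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\mathbb E|\tilde x_t-\tilde y_t|^2\le D.\tag{2}$$
Thus $x_i$ is reproduced at the times $i+j$, for the *lags* $j=0,\dots,s-1$. We put $d=D/(ps)$.

**Causal codes.** Let $\Xi$ be shared randomness, independent of the source. At time $t\ge0$ the encoder emits a discrete message $z_t$ that is a function of $(\tilde x^t,\Xi)$. The decoder computes $\tilde y_t$ from $(z^t,\Xi)$. We denote by $R_{\rm c}(D)$ the infimum of $\limsup_n\frac1{n+1}\mathbb H(z^n|\Xi)$ subject to (2).

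**Zero-delay codes.** These are causal codes without shared randomness in which $z_t$ is a binary string from a prefix-free set. As in [7] and [6, Prefix Constraint 1], this set may depend on $z^{t-1}$. We denote by $R_{\rm ZD}(D)$ the infimum of the long-run (limsup) average expected length, converted to nats, subject to (2). Clearly $R_{\rm c}\le R_{\rm ZD}$.

**NRDF.** We put $R^{\rm na}(D)=\limsup_n\frac1{n+1}\inf I(\tilde x^n;\tilde y^n)$. The infimum is over test channels $P(d\tilde y_t|\tilde y^{t-1},\tilde x^t)$ with average distortion at most $D$ over the times $0,\dots,n$.

**Problem 1** (High-resolution gap). Determine the dependence on $p$ and $s$ of
$$\Gamma_-=\liminf_{D\to0}\big(R_{\rm c}(D)-R^{\rm na}(D)\big),\qquad\Gamma_+=\limsup_{D\to0}\big(R_{\rm ZD}(D)-R^{\rm na}(D)\big).$$

We have $\Gamma_-\le\Gamma_+$. Our bounds are stated in terms of
$$\lambda=\frac{p^2}{p+s}.$$

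## III. Lower Bounds on Problem 1

We first replace the NRDF by the Shannon lower bound, a standard step. Define
$$R_{\rm S}(D)=\tfrac12\log\det(W/d),\qquad R_{\rm G}(\theta)=\tfrac12\log\det\Big(W/\theta+I+\sum_jA_jA_j^{\mathsf T}\Big).$$

**Lemma 1** (NRDF at high resolution). *We have $R_{\rm S}(D)\le R^{\rm na}(D)\le R_{\rm G}(d)$. In particular, $R^{\rm na}(D)-R_{\rm S}(D)\to0$ as $D\to0$.*

*Proof.* See Appendix A. ∎

If the rate of a code is close to $R_{\rm S}$, its final error is nearly Gaussian. Every earlier quantization cell must then be close to a Gaussian mixture. The next lemma limits how close it can be. Define the convex decreasing function
$$\phi_N(S)=\max\Big\{\frac1{40}\cdot\frac{N}{N+\sqrt{2S}},\ \ \log\frac N{\sqrt{S+N}}-1\Big\}.\tag{3}$$

**Lemma 2** (Cells are far from Gaussian mixtures). *Let $X$ be uniform on a measurable subset of $\mathbb R^N$ of finite positive volume, and let $\mathbb E|X-\hat x|^2=S<\infty$ for some point $\hat x$. Then $\mathbb D(P_X\|g)\ge\phi_N(S)$ for every unit mixture $g$.*

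*Proof.* See Appendix B. ∎

No regularity of the cell is needed. The proof rests on the well-known convexity of $\log g(x)+|x|^2/2$, which also underlies the anticoncentration results of Eldan and Lee [12]. We now pass from uniform inputs to Gaussian inputs of large variance.

**Lemma 3** (Gaussian input). *Given a $\sigma$-field $\mathcal G$, let $X\in\mathbb R^N$ be Gaussian with inverse covariance $J$, where $0\prec J\preceq\eta I$. Let $Z$ be a discrete function of $(X,\mathcal G)$. Let the point $\hat x$ and the unit mixture $g$ be functions of $(Z,\mathcal G)$, with $\mathbb E|X-\hat x|^2=S<\infty$. Then*
$$\mathbb E\,\mathbb D(P_{X|Z,\mathcal G}\|g)\ge\phi_N(S)-b-2\sqrt b,\qquad b=\sqrt{N\eta S}+\eta S/2.\tag{4}$$

*Proof.* See Appendix C. ∎

Applying Lemma 3 to source blocks of all dyadic lengths gives the converse.

**Theorem 1** (Lower bounds). *For every source (1), the following hold.*

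1. *If $\lambda\ge1$, then $\Gamma_-\ge\max\{\frac12\log\lambda-\frac32,\ \frac1{400}\}$.*
2. *If $\lambda\le1$, then $\Gamma_-\ge c_1\big(\lambda\log(2/\lambda)\big)^{1/3}$.*

*Proof.* See Appendix D. ∎

**Remark 1** (Good codes are coarse at lag zero). Consider causal codes whose gap tends to $G\le1/400$ as $D\to0$. By (13) below with $m=1$, their long-run MSE at lag zero is at least $\big(p/(51200G^2)-o(1)\big)D/s$. The asymptotically optimal test channel of Appendix A has MSE $D/s$ at every lag. A code that imitates the error covariance of this channel therefore cannot have a vanishing gap.

## IV. A Dyadic Refinement Scheme

In view of Remark 1, we use a test channel that describes new samples coarsely and refines them in blocks of doubling length. Put
$$\epsilon=(p^2/s)^{1/3},\qquad\delta=\min\{\epsilon,1\},\qquad\chi=\delta\log(2/\delta),\qquad a_k=\max\{(2^k\epsilon)^2,(2^k\epsilon)^3\}.$$
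Let $L$ be the least $k\ge0$ with $a_k>p2^{k-1}$, and define
$$\mu=\frac12\sum_{k<L}\min\{\epsilon,2^{-k}\}+\frac L{4s\delta^2},\qquad\theta=d\,e^{-2(\mu+\delta)/p},\qquad\Delta=\frac{\sqrt\theta}\delta.$$
The target precisions (inverse variances) are
$$\rho_k=\frac{a_k}{p2^k\theta}\quad(k<L),\qquad\rho_L=\frac1\theta.$$
They increase strictly with $k$, and $\rho_k\le1/(2\theta)$ for $k<L$.

**Observations.** The *level* of a time $t\ge1$ is the largest $k\le L$ such that $2^k$ divides $t$. Times of level $L$ are *top times*. They divide the time axis into *frames* of length $2^L$. Let $\xi_t$ be the first coordinate of $x_t$.

At a time $t$ of level $k$, the block $X_t$ consists of all coordinates of $x_{t-2^k+1},\dots,x_t$, except that $\xi_t$ is withheld if $k<L$. The decoder receives $\beta_t$, which is $X_t$ plus independent Gaussian noises. The noise variances are chosen to raise the accumulated precision of each coordinate of $X_t$ to $\rho_k$. This is possible because all earlier times in the block have lower level. At top times the noise variances are at most $2\theta$. An empty block produces no observation.

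**Reproduction.** Each coordinate is reproduced by the precision-weighted mean of its observations so far. Until its first observation, a withheld coordinate is reproduced with absolute error at most $\Delta$ by a scalar quantizer, specified in §V.

**Lemma 4** (Properties of the scheme). *The expected squared error of a sample, summed over its $s$ lags and averaged over a frame, is at most $De^{-2\delta/p}$. This holds even if each squared error of the scalar quantizer is counted as $\Delta^2$. Moreover, $\mu=O(\chi)$ and $2^{-L}\le2\delta$.*

*Proof.* See Appendix E. ∎

## V. Upper Bounds on Problem 1

### A. Vector quantization

We generate the observations by the Poisson functional representation of Li and El Gamal [13]. Let $\Xi=\{(Y_i,T_i)\}$ be a Poisson process on $\mathbb R^N\times(0,\infty)$ with Lebesgue intensity. Let $f(\cdot|x)$ be a Gaussian density with mean $x$ and a fixed nonsingular covariance. Given $X$, select the point $(Y,T)$ that minimizes $T_i/f(Y_i|X)$.

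By the mapping theorem for Poisson processes, $Y$ has conditional density $f(\cdot|X)$, and $T/f(Y|X)$ is standard exponential and independent of $(X,Y)$. Given $\Xi$, the variable $Y$ is discrete.

**Lemma 5** (Entropy given side information). *Let $(X,U)$ be independent of $\Xi$, with $\mathbb E|X|^2<\infty$. Put $\mathsf I=I(X;Y|U)$ and $\mathsf V=\mathbb E\operatorname{Var}(\log f(Y|X)\,|\,Y,U)$. Then*
$$\mathbb H(Y|U,\Xi)\le\mathsf I+\min\Big\{2\sqrt{\mathsf I},\ \tfrac12\log(1+\mathsf V/2)+1.2\Big\}.$$

*Proof.* See Appendix F. ∎

The first bound reorders the Poisson points according to the side information, as in the Poisson matching lemma [14]. A related use of correlated sampling, to construct partitions with little boundary, appears in [15]. The second bound is a conditional variant of recent entropy bounds for this representation [16], [17], and the factor $\frac12$ appears in [18].

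The side information will include observations that are sent *later*. This is legitimate because a joint entropy can be expanded in any order.

### B. Entropy coding

Shannon coding at every step could cost one bit per step. We use it only at top times. At all other times, the withheld coordinate fills the unused part of the code tree.

Let $M=\lceil1/\delta\rceil$, $\alpha_t=\xi_t/(M\Delta)$ and $q_t=\lfloor\alpha_t\rfloor$. Let $P_t$ be the probability of the realized pair $(\beta_t,q_t)$, given the earlier codewords and the Poisson processes. Put
$$l_t=\lceil\log_2(M/P_t)\rceil,\qquad M_t=\lfloor2^{l_t}P_t\rfloor\in[M,2M),\qquad q'_t=\lfloor M_t(\alpha_t-q_t)\rfloor.\tag{5}$$
Since $M_t2^{-l_t}\le P_t$, Kraft's inequality gives a prefix-free code that assigns $M_t$ words of length $l_t$ to each possible pair. The encoder sends the word with index $q'_t$. The decoder learns $\beta_t$, and it learns $\xi_t$ to within $M\Delta/M_t\le\Delta$.

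**Theorem 2** (Upper bounds). *For every source (1), the following hold.*

1. *If $\lambda\ge1$, then $\Gamma_+\le\frac12\log\lambda+c_2$.*
2. *If $\lambda\le1$, then $\Gamma_+\le c_2\,\lambda^{1/3}\log(2/\lambda)$.*

*Proof.* See Appendix G, where the shared randomness is also removed. ∎

**Corollary 1** (Threshold). *Along any sequence of sources (1), the statements $\Gamma_-\to0$, $\Gamma_+\to0$ and $s/p^2\to\infty$ are equivalent.*

*Proof.* By Theorems 1 and 2, each of the first two is equivalent to $\lambda\to0$, and $1/\lambda=1/p+s/p^2$. ∎

## VI. Examples

**Example 1** (Scalar AR($s$) source). For $p=1$ and $s\ge2$, up to absolute constant factors,
$$\Big(\frac{\log s}s\Big)^{1/3}\lesssim\Gamma_-\le\Gamma_+\lesssim\frac{\log s}{s^{1/3}}.$$
At high resolution, the gap guaranteed by [1, Theorem 5] is at least $1.254$ bits for every $s$. Both its space-filling part and its entropy-coding part can therefore be made to vanish, but no causal code improves on the exponent $1/3$.

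**Example 2** (Order polynomial in the dimension). Let $s=\lceil p^a\rceil$ and $p\to\infty$.

| Range of $a$ | $\Gamma_-$ and $\Gamma_+$ |
|---|---|
| $0\le a\le1$ | $\frac12\log p+O(1)$ |
| $1<a<2$ | $(1-\frac a2)\log p+O(1)$ |
| $a=2$ | $\Theta(1)$ |
| $a>2$ | $p^{-(a-2)/3+o(1)}$ |

**Discussion of the results.** The gain comes from scoring the whole augmented state in (2). If only the newest sample of a scalar stationary source is scored, the loss of $0.254$ bit remains [8]. Our upper bounds are existence results, and we make no claim about coding complexity.

## VII. Conclusions and Future Directions

**Conclusions.** For augmented AR sources with nonsingular innovations, we determined the high-resolution gap within an additive constant for all $p$ and $s$. We also found the order at which it starts to vanish and the exponent of its decay.

**Future directions.** We have not determined the power of the logarithm for small $\lambda$. Our bounds leave it between $1/3$ and $1$. We also leave open the behavior at fixed distortion per coordinate, and whether Theorem 2 holds when the prefix-free set may not depend on earlier codewords.

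## Appendix A: Proof of Lemma 1

For $1\le i\le n'=n-s+1$, let $\bar y_i$ be the mean of the $s$ reproductions of $x_i$. By convexity, $\sum_i\mathbb E|x_i-\bar y_i|^2\le(n+1)pd$. Hence
$$I(\tilde x^n;\tilde y^n)\ge h(x_1^{n'}|\tilde x_0)-h(x_1^{n'}-\bar y_1^{n'})\ge nR_{\rm S}(D)-o(n).$$

For the upper bound, let $u_t$ be $x_t$ plus independent $\mathcal N(0,dI)$ noise, and take $\tilde y_t=(u_t,\dots,u_{t-s+1})$. The map $u_t\mapsto u_t-\sum_jA_ju_{t-j}$, $t\ge1$, has unit Jacobian. Each of its outputs has covariance $W+d(I+\sum_jA_jA_j^{\mathsf T})$. Subadditivity of differential entropy gives $I(\tilde x^n;\tilde y^n)\le nR_{\rm G}(d)+o(n)$. ∎

## Appendix B: Proof of Lemma 2

Take $\hat x=0$. By the chain rule, $\mathbb D(P_X\|g)$ is at least the mean, over the direction $X/|X|$, of the divergence between the two conditional laws of the radius $R=|X|$. Since $\phi_N$ is convex, it suffices to work in a fixed direction, with $S$ now the conditional mean of $R^2$.

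The two conditional densities have the form
$$f(r)=1_{\mathcal A}(r)\,r^{N-1}/Z,\qquad q(r)=\psi(r)\,r^{N-1}/Z,$$
where $\mathcal A\subset(0,\infty)$ and $\psi$ is a multiple of the restriction of $g$ to the ray. Thus $\psi$ is continuous and tends to zero at infinity. The Cauchy–Schwarz inequality, applied to the mixing measure, gives
$$\psi(r+t)\,\psi(r-t)\ge e^{-t^2}\psi(r)^2.\tag{6}$$

*First term of (3).* Define $r_1$ by $r_1^N=NZ/2$. Then $\mathbb P(R\ge r_1)\ge\frac12$, so $r_1\le\sqrt{2S}$. Relative entropy dominates squared Hellinger distance, so
$$\mathbb D(f\|q)\ge\frac1Z\int_0^\infty\big(1_{\mathcal A}-\sqrt\psi\big)^2r^{N-1}dr.\tag{7}$$
If $\psi<\frac12$ on $[r_1,\infty)$, the right side is at least $\frac12(1-2^{-1/2})^2>\frac1{40}$, and we are done.

Otherwise let $r_2\ge r_1$ be the largest point with $\psi(r_2)=\frac12$, and take $0<t<\min\{1,r_1\}$. Either $\psi(r_2+t)\in[\frac1{20},\frac12]$, or (6) gives $\psi(r_2-t)\ge5/e$. In both cases $(1_{\mathcal A}-\sqrt\psi)^2\ge\frac1{20}$ at one of the points $r_2\pm t$, whatever the value of $1_{\mathcal A}$ there. Both points are at least $r_1-t$, so the right side of (7) is at least
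$$\frac1{20Z}\int_0^{\min\{1,r_1\}}(r_1-t)^{N-1}dt=\frac{1-(1-1/r_1)_+^N}{40}\ge\frac{1-e^{-N/r_1}}{40}\ge\frac1{40}\cdot\frac N{N+r_1}.$$

*Second term of (3).* Fix $r>0$ and put $t_0=r/\sqrt{r^2+N}\le\min\{1,r\}$. For $|t|\le t_0$, (6) gives
$$q(r+t)\,q(r-t)\ge q(r)^2e^{-t^2}(1-t^2/r^2)^{N-1}\ge q(r)^2(1-t^2/t_0^2).$$
Therefore $1\ge\int_{-t_0}^{t_0}\sqrt{q(r+t)q(r-t)}\,dt\ge t_0\,q(r)$.

The distribution function $F$ of $R$ satisfies $F(r)\le r^N/(NZ)=rf(r)/N$ on $\mathcal A$. Consequently
$$\frac{f(R)}{q(R)}\ge\frac{NF(R)}{\sqrt{R^2+N}}.$$
Since $F(R)$ is uniform on $(0,1)$, we have $\mathbb E\log F(R)=-1$. Taking logarithms and applying Jensen's inequality completes the proof. ∎

## Appendix C: Proof of Lemma 3

Let $f$ and $\bar x$ be the density and mean of $X$ given $\mathcal G$. Let $E$ be an independent standard exponential variable, and put $\Theta=\log f(X)-E$. Given $\mathcal G$, the joint density of $(X,\Theta)$ at $(x,\vartheta)$ is $e^\vartheta1\{\vartheta\le\log f(x)\}$. Hence $X$ is uniform on a bounded set given $(Z,\Theta,\mathcal G)$. Lemma 2 and Jensen's inequality give
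$$\phi_N(S)\le\mathbb E\,\mathbb D(P_{X|Z,\Theta,\mathcal G}\|g)=\mathbb E\,\mathbb D(P_{X|Z,\mathcal G}\|g)+I(X;\Theta|Z,\mathcal G).$$

Put
$$B=\log\frac{f(X)}{f(\hat x)}=-(X-\hat x)^{\mathsf T}J(X-\bar x)+\tfrac12(X-\hat x)^{\mathsf T}J(X-\hat x).$$
Since $\mathbb E|J(X-\bar x)|^2\le N\eta$, we have $\mathbb E|B|\le b$. Moreover $E-B=\log f(\hat x)-\Theta$, so $I(X;\Theta|Z,\mathcal G)\le h(E-B)-1$.

Comparison with the density $(1+\tau)^{-1}\exp(-w_+-w_-/\tau)$ gives
$$h(E-B)\le\log(1+\tau)+1+b+b/\tau.$$
Choosing $\tau=\sqrt b$ proves (4). ∎

## Appendix D: Proof of Theorem 1

*Step 1: Decomposition of the gap.* Fix a causal code of finite rate $R$ that satisfies (2). Divide the source and its reproductions by $\sqrt d$, so that the distortion budget is $ps$. Let $\mathcal F_t=\sigma(\tilde x_0,\Xi,z^t)$. For a horizon $n$ and $1\le i\le n$, put
$$y_i=\mathbb E[x_i|\mathcal F_{n+s}],\qquad y_{i,j}=\mathbb E[x_i|\mathcal F_{i+j}],$$
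$$e_0=\frac1n\sum_i\mathbb E|x_i-y_i|^2,\qquad v_j=\frac1n\sum_i\mathbb E|y_i-y_{i,j}|^2,\qquad\kappa=\frac1n\mathbb E\,\mathbb D\big(P_{x_1^n|\mathcal F_{n+s}}\|\mathcal N(y_1^n,I)\big).$$
Orthogonality and (2) give $e_0+\frac1s\sum_{j<s}v_j\le p+o(1)$. The inequality $h(x_1^n|\mathcal F_{n+s})\ge h(x_1^n|\tilde x_0)-\mathbb H(z^{n+s}|\Xi)$ gives $\kappa\le R-R_{\rm S}(D)+(e_0-p)/2+o(1)$. Therefore
$$\kappa+\frac1{2s}\sum_{j<s}v_j\le R-R_{\rm S}(D)+o(1).\tag{8}$$

*Step 2: Segments.* Fix $m$ with $2m-1\le s$, and put $V_m=\sum_{j=m-1}^{2m-2}v_j$. Consider $2m-1$ consecutive times in $\{1,\dots,n\}$, ending at $t$. Let $X\in\mathbb R^{mp}$ consist of the first $m$ samples of this segment, and let $y$ consist of the corresponding $y_i$. Let $\mathcal G$ be generated by $\tilde x_0$, $\Xi$ and the samples of $x_1^t$ outside $X$. Define
$$\kappa_t=\mathbb E\,\mathbb D\big(P_{X|\mathcal G,\mathcal F_{n+s}}\|\mathcal N(y,I)\big),\qquad S_t=\mathbb E\big|X-\mathbb E[X|\mathcal F_t]\big|^2.$$

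Segments whose endpoints agree modulo $2m-1$ are disjoint. For one such family, expand $n\kappa$ by the chain rule in time order, except that $X$ is revealed last within each segment. All terms are nonnegative, and they include the $\kappa_t$ of that family. Summing over the families gives the first inequality in
$$\sum_t\kappa_t\le(2m-1)n\kappa,\qquad\sum_tS_t\le n(me_0+V_m).\tag{9}$$
The second holds because the samples in $X$ have lags $m-1,\dots,2m-2$ at time $t$.

By joint convexity of relative entropy,
$$\kappa_t\ge\mathbb E\,\mathbb D(P_{X|\mathcal G,z^t}\|g),\qquad g=\mathbb E[\mathcal N(y,I)\,|\,\mathcal G,z^t].\tag{10}$$
Here $g$ is a unit mixture, and by causality $z^t$ is a function of $(X,\mathcal G)$. The inverse covariance of $X$ given $\mathcal G$ is a principal submatrix of that of $x_1^t$ given $\tilde x_0$. Its norm is therefore at most
$$\eta=d\,\|W^{-1}\|\Big(1+\sum_j\|A_j\|\Big)^2.$$
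Thus Lemma 3 applies to (10), with $\hat x=\mathbb E[X|\mathcal F_t]$. The right side of (4) is convex and decreasing in $S$, so we may average over $t$ using (9).

*Step 3: Limits.* Take codes with $D\to0$ and $R-R_{\rm S}(D)\to G<\infty$. By Lemma 1, it suffices to bound every such $G$ from below. The quantities $e_0,v_j,\kappa$ are bounded by Step 1. Pass to convergent subsequences, first as $n\to\infty$ and then as $D\to0$. Since $\eta\to0$ and $e_0\le p$ in the limit, we obtain nonnegative numbers with
$$\kappa+\frac1{2s}\sum_{j<s}v_j\le G,\tag{11}$$
$$(2m-1)\kappa\ge\phi_{mp}(mp+V_m)\qquad(2m-1\le s).\tag{12}$$
In particular, $G>0$.

*Step 4: The logarithmic bound.* Take $m=1$ and the second term of (3). Since $2p+v_0\le2(p+s)e^{v_0/s}$,
$$G\ge\log\frac p{\sqrt{2p+v_0}}-1+\frac{v_0}{2s}\ge\frac12\log\lambda-\frac32.$$

*Step 5: The cube-root bound.* Suppose that $G\le1/400$. By (11), (12) and the first term of (3),
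$$\tfrac52mp+\sqrt{2V_m}\ \ge\ mp+\sqrt{2(mp+V_m)}\ \ge\ \frac p{80G}.$$
Hence
$$V_m\ge\frac{p^2}{51200\,G^2}\qquad\text{whenever}\quad m\le\min\Big\{\frac{s+1}2,\frac1{400G}\Big\}.\tag{13}$$
Let $K\ge1$ be the number of values $m=1,2,4,\dots$ in this range. Their sums $V_m$ involve disjoint sets of lags, so (11) gives
$$G^3\ge K\lambda/102400.\tag{14}$$
For $\lambda\ge1$ this contradicts $G\le1/400$, which completes part 1.

Now let $\lambda\le1$. If $G>\lambda^{1/4}/400$, part 2 follows because $(\lambda\log(2/\lambda))^{1/3}=O(\lambda^{1/4})$. Otherwise $1/(400G)\ge\lambda^{-1/4}$. Since also $s+1\ge1/\lambda$, we have $K\ge\max\{1,\frac14\log_2(1/\lambda)-1\}$, and (14) gives part 2. ∎

## Appendix E: Proof of Lemma 4

Fix a sample $x_i$ and $k\le L$. The first multiple of $2^k$ that is at least $i$ is at most $i+2^k-1$. It has level at least $k$, and its block covers time $i$. A coordinate that is not withheld therefore has precision at least $\rho_k$ from lag $2^k-1$ on. Its expected squared errors sum to at most $s\theta+\sum_{k<L}2^k/\rho_k$.

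If $i$ has level $k<L$, then $\xi_i$ is first observed at time $i+2^k$, and it obeys the same precision bounds from then on. It contributes at most $2^k\Delta^2$ before that. A fraction $2^{-k-1}$ of the times have level $k$. Using $\epsilon^34^k/a_k=\min\{\epsilon,2^{-k}\}$, the mean total is at most
$$ps\theta+p^2\theta\sum_{k<L}\frac{4^k}{a_k}+\frac{L\Delta^2}2=ps\theta\Big(1+\frac{2\mu}p\Big)\le De^{-2\delta/p}.$$

The first term of $\mu$ is $O(\chi)$. If $L\ge1$, then $8^{L-1}\epsilon^3\le a_{L-1}\le p2^{L-2}$, so $4^L\le2s/p=2p/\epsilon^3$. For $\epsilon\ge1$, the second term of $\mu$ is $L/(4s)=O(1)$. For $\epsilon<1$, it is $\epsilon L/(4p^2)=O(\chi)$.

Finally, $a_L>\frac12$ forces $2^L\epsilon>\frac12$, so $2^{-L}\le2\delta$. ∎

## Appendix F: Proof of Lemma 5

For any distribution $Q$ on the Poisson points that is determined by $(U,\Xi)$, the entropy is at most the mean of $-\log Q$ at the selected point. We make two choices of $Q$. Write $E=T/f(Y|X)$, which is standard exponential and independent of $(X,U,Y)$.

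*First bound.* Let $\bar f(\cdot|U)$ be the density of $Y$ given $U$. Given $U$, the numbers $T'_i=T_i/\bar f(Y_i|U)$ form a unit-rate Poisson process on $(0,\infty)$. Let $T'_{\min}$ be its first point. For $a>1$, take $Q(i)\propto(T'_i)^{-a}$. Then
$$\mathbb H(Y|U,\Xi)\le a\,\mathbb E\log\frac{E\,f(Y|X)}{T'_{\min}\,\bar f(Y|U)}+\mathbb E\log\sum_i\Big(\frac{T'_{\min}}{T'_i}\Big)^a.$$
The first term equals $a\mathsf I$, because $E$ and $T'_{\min}$ have the same law. Given $T'_{\min}$, the sum has mean $1+T'_{\min}/(a-1)$, so the second term is at most $1/(a-1)$. Optimizing over $a$ gives $\mathsf I+2\sqrt{\mathsf I}$.

*Second bound.* Let $w(\cdot,\cdot|U)$ be the density of $(Y,T)$ given $U$, and take $Q(i)\propto w(Y_i,T_i|U)$. The normalizing sum has mean one by Campbell's formula. By Jensen's inequality,
$$\mathbb H(Y|U,\Xi)\le h(Y,T|U)=h(Y|U)+h(\log T|Y,U)+\mathbb E\log T.$$
Now $\log T=\log f(Y|X)+\log E$. The variable $\log E$ has mean $-\gamma$, where $\gamma$ is Euler's constant, and variance $\pi^2/6<2$. The right side is therefore at most
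$$\mathsf I-\gamma+\tfrac12\log\big(2\pi e(\mathsf V+2)\big).$$
The claim follows from $\frac12\log(4\pi e)-\gamma<1.2$. ∎

## Appendix G: Proof of Theorem 2

Divide the times $t\ge1$ into *epochs* of length $n$, a large multiple of $2^L$ with $n\ge s$. The samples in $\tilde x_0$ are reproduced by zero. We construct the code one epoch at a time.

Suppose that deterministic codes have been fixed for the earlier epochs, and let $Z$ denote their codewords. Assume inductively that $Z$ determines estimates of the preceding $s$ samples with total MSE at most $nD$. This holds for the first epoch when $n$ is large.

Number the times of the current epoch $1,\dots,n$, and run the scheme of §§IV–V with independent Poisson processes $\Xi=(\Xi_1,\dots,\Xi_n)$. The observations then have exactly the joint law with the source described in §IV. Constants in terms involving $n$ may depend on the source and on $D$, but not on the epoch.

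*Step 1: Entropy of the observations.* Order the times so that all top times come first. Let $U_t$ consist of $Z$ and the observations that precede $\beta_t$ in this order. Then $(X_t,U_t)$ is independent of $\Xi_t$, and
$$\mathbb H(\beta^n|Z,\Xi)\le\sum_t\mathbb H(\beta_t|U_t,\Xi_t),\qquad\sum_tI(X_t;\beta_t|U_t)=I(x_1^n;\beta^n|Z).$$
Put $\omega(a)=\min\{2\sqrt a,\ \frac12\log(1+a)+1.2\}$. We claim that at a time of level $k$, the excess over $\mathsf I$ in Lemma 5 is at most $\omega(a_k)$.

First let $k<L$. Then $U_t$ contains the top-time observation of each coordinate $i$ of $X_t$, with noise variance $\tau_i\le2\theta$. The noise of that coordinate in $\beta_t$ has precision $\gamma_i\le\rho_k$, so $\sum_i\gamma_i\tau_i\le2a_k$. Subtracting the top-time observation from $\beta_t$ gives
$$\mathsf I\le\tfrac12\sum_i\log(1+\gamma_i\tau_i)\le a_k.$$
Given only these differences, the standardized noises of $\beta_t$ are independent Gaussians with variances $b_i=\gamma_i\tau_i/(1+\gamma_i\tau_i)$. Up to a constant, $-\log f(\beta_t|X_t)$ is half the sum of their squares. Hence $\mathsf V\le\sum_i(b_i-b_i^2/2)\le2a_k$, which proves the claim for $k<L$.

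At a top time, $\mathsf V$ is at most the unconditional variance $p2^L/2<a_L$. Also $\frac12\log(1+a/2)+1.2\le\omega(a)$ for $a\ge\frac12$. This proves the claim for $k=L$.

The average excess $\Omega$ per step thus satisfies
$$\Omega\le\sum_{k\ge0}2^{-k-1}\omega(a_k),\qquad\text{and}\qquad\Omega\le\tfrac12\log(1+p)+1.2\ \text{ if }L=0.\tag{15}$$

The final weighted means $u_t$ are sufficient for $x_1^n$, and their errors are independent $\mathcal N(0,\theta I)$ vectors. Apply the map of Appendix A, using the estimates from $Z$ for the samples before the epoch. Its first $s$ outputs have second moments $O(n)$, and the others have covariance $W+\theta(I+\sum_jA_jA_j^{\mathsf T})$. Hence
$$\mathbb H(\beta^n|Z,\Xi)\le n\big(R_{\rm G}(\theta)+\Omega\big)+O(\log n).\tag{16}$$

*Step 2: Codeword lengths.* Let $t$ not be a top time. Let $\mathcal G_t$ be generated by $\Xi$ and all source coordinates up to time $t$ except $\xi_t$. Given $\mathcal G_t$, the variable $\xi_t$ is Gaussian with variance $\sigma^2=1/(W^{-1})_{11}$.

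Bound the variation of its log-density over an interval of length $M\Delta$. This shows that the law of $\alpha_t-q_t$ given $(\mathcal G_t,q_t)$ has mean divergence from the uniform law at most
$$\nu=\frac{M\Delta}\sigma+\frac{(M\Delta)^2}{2\sigma^2},$$
which tends to zero with $D$.

The earlier codewords, $\beta_t$ and $M_t$ are functions of $(\mathcal G_t,q_t)$. By data processing,
$$\mathbb H(q'_t|\beta_t,q_t,z^{t-1},Z,\Xi)\ge\mathbb H(q'_t|\mathcal G_t,q_t)\ge\mathbb E\log M_t-\nu.$$
By (5), $l_t\log2\le\log(1/P_t)+\log M_t+\delta$. The expected length in nats is therefore at most $\mathbb H(z_t|z^{t-1},Z,\Xi)+\delta+\nu$. Each top time loses at most one bit. The total length $\mathcal L$ of the epoch, in nats, thus satisfies
$$\mathbb E\mathcal L\le\mathbb H(z^n|Z,\Xi)+n(\delta+\nu+2^{-L}).\tag{17}$$

*Step 3: Entropy of the scalar indices.* Again let $t$ not be a top time. Let $\xi_t+\zeta_t$ be the top-time observation of $\xi_t$, and put $\hat\alpha_t=(\xi_t+\zeta_t)/(M\Delta)$. The pair $(\alpha_t,M_t)$ depends only on the source and $\Xi_1,\dots,\Xi_t$, so it is independent of $\zeta_t$.

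For $K\in\{1,M_t\}$, consider the integer $\lfloor K\hat\alpha_t\rfloor-\lfloor K\alpha_t\rfloor$. If $\alpha_t-q_t$ were uniform given $(M_t,\zeta_t)$, its mean absolute value would be
$$\frac{\mathbb E[K]\,\mathbb E|\zeta_t|}{M\Delta}\le2\sqrt2\,\delta.$$
Given $(M_t,\zeta_t)$, its absolute value takes at most two adjacent values. By Pinsker's inequality, the true mean is at most $2\sqrt2\,\delta+\sqrt\nu$, which is at most $3\delta$ for small $D$. An integer variable with this property has entropy $O(\chi)$, by comparison with a two-sided geometric law.

Given $(\beta^n,z^{t-1},Z,\Xi)$, the two integers determine $q_t$, then $M_t$, and then $q'_t$. Therefore
$$\mathbb H(z^n|Z,\Xi)\le\mathbb H(\beta^n|Z,\Xi)+n\,O(\chi).\tag{18}$$

As $D\to0$, we have $R_{\rm G}(\theta)=R_{\rm S}(D)+\mu+\delta+o(1)$. Combine (16)–(18) with Lemma 4. For all small $D$, and then all large $n$, we get
$$\mathbb E\mathcal L\le n\bar R,\qquad\bar R=R_{\rm S}(D)+\Omega+O(\chi).$$

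*Step 4: Removing the randomness.* Let $\mathcal E$ be the total squared error of the epoch's samples over all $s$ lags, with each squared error of the scalar quantizer counted as $\Delta^2$. It does not depend on later epochs. It is a sum of i.i.d. frame contributions of finite variance, and $\mathbb E\mathcal E\le nDe^{-2\delta/p}$ by Lemma 4. Chebyshev's and Markov's inequalities give
$$\mathbb P\big(\mathbb E[\mathcal E|\Xi]>nD\big)=O(1/n),\qquad\mathbb P\big(\mathbb E[\mathcal L|\Xi]\le n(\bar R+\delta)\big)\ge\frac\delta{\bar R+\delta}.$$
For large $n$, chosen independently of the epoch, some realization of $\Xi$ has expected distortion at most $nD$ and expected length at most $n(\bar R+\delta)$. Fix this realization. Its reproductions of the last $s$ samples have total MSE at most $nD$, which completes the induction.

The resulting deterministic code satisfies (2). By Lemma 1,
$$\Gamma_+\le\Omega+O(\chi).\tag{19}$$

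*Step 5: Evaluation.* If $s<2p$, then $L=0$ and $\lambda>p/3$, so both claims follow from (15) and (19). If $s\ge2p$, then $\lambda\le\epsilon^3\le\frac32\lambda$, and there are two cases.

- For $\epsilon\ge1$, we have $\omega(a_k)\le\frac12\log\epsilon^3+O(k+1)$. Hence $\Omega\le\frac12\log\lambda+O(1)$.
- For $\epsilon<1$, each of the $O(\log(2/\epsilon))$ terms of (15) with $2^k\epsilon\le1$ is at most $\epsilon$. The remaining terms are $O\big(2^{-k}(1+\log(2^k\epsilon))\big)$ and sum to $O(\epsilon)$. Hence $\Omega=O(\chi)$.

Substitution in (19) proves the theorem. ∎

## References

[1] P. A. Stavrou, J. Østergaard, and C. D. Charalambous, "Zero-delay rate distortion via filtering for vector-valued Gaussian sources," *IEEE J. Sel. Topics Signal Process.*, 2018; arXiv:1810.00298.

[2] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, 1973.

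[3] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, 1982.

[4] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, 2012.

[5] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[6] T. Cuvelier, T. Tanaka, and R. W. Heath Jr., "Time-invariant prefix coding for LQG control," arXiv:2204.00588.

[7] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369.

[8] T. Linder and R. Zamir, "Causal coding of stationary sources and individual sequences with high resolution," *IEEE Trans. Inf. Theory*, 2006.

[9] T. Koch and G. Vazquez-Vilar, "A rigorous approach to high-resolution entropy-constrained vector quantization," *IEEE Trans. Inf. Theory*, 2018.

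[10] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, 1991.

[11] F. Etezadi, A. Khisti, and M. Trott, "Zero-delay sequential transmission of Markov sources over burst erasure channels," arXiv:1410.2326.

[12] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, 2018.

[13] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[14] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[15] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, "Spherical cubes and rounding in high dimensions," in *Proc. IEEE FOCS*, 2008.

[16] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397.

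[17] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279.

[18] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," arXiv:2401.16707.
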